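# On the Convergence of a Penalty Relaxation Method for Euler's Elastica Model: A Counterexample and a Corrected Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** He, Wang and Chen solve an exact penalty formulation of Euler's elastica model by a smoothing block coordinate descent method. Their main theorem asserts that all accumulation points of the iterates are stationary for the penalty problem. We show that this is false as stated. On every periodic grid of size at least $2\times2$ there is a denoising problem for which no accumulation point is stationary, provided the proximal parameter and the initial smoothing parameter are small. We give a short elementary proof of what remains true: the two groups of optimality conditions hold in the limit, but possibly with different multipliers. We then prove the full conclusion of the theorem after one change to the method, a test that must be passed before the smoothing parameter is reduced. Subproblems are assumed to be solved exactly. We also derive their exact penalty theorem for stationary points from a single inequality, with an explicit threshold.

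**Key words.** Euler's elastica model, exact penalty, smoothing, block coordinate descent, stationary point, counterexample

**AMS subject classifications.** 68U10, 90C26, 65K05

## 1. Introduction.

Euler's elastica model recovers an image $u$ from an observation $f$ by solving

$$\min_u \int_\Omega \Big(a+b\Big|\nabla\cdot\frac{\nabla u}{|\nabla u|}\Big|^2\Big)|\nabla u|+\frac\lambda2\int_\Omega(\mathcal Ku-f)^2, \tag{1.1}$$

where $a,b,\lambda>0$ and $\mathcal K$ is linear. He, Wang and Chen [4] discretize (1.1), replace the unit normal by a new variable $w$, relax the constraint linking $w$ to $u$, and move it into the objective as a nonsmooth penalty. Their block coordinate descent (BCD) method smooths this penalty, and multiplies the smoothing parameter by a fixed $\theta\in(0,1)$ after every sweep. Their main result, [4, Theorem 4.4], claims that every accumulation point is stationary for the penalty problem. Liu et al. [5] cite this guarantee and prove convergence of a different method, which uses a fixed quadratic penalty. We know of no other proof of the theorem and no earlier correction.

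It is well known that BCD can stall at a nonstationary point when a nonsmooth term couples the blocks [9]. Gradual smoothing can help, but its speed matters. Chen [2] and Zhang and Chen [10] reduce the smoothing parameter only after an approximate stationarity test. Magnússon et al. [6, Proposition 1] study a class of problems with linear coupling. They show that the limit of an alternating penalty method, if it exists, is stationary when the reciprocal penalty parameters are not summable. Tao [8] analyzes a variable-smoothing splitting method by Kurdyka–Łojasiewicz arguments, and shows by example that nonsummability of the smoothing parameters cannot be dropped there. The same obstruction turns out to affect the method of [4].

Consequently, [4, Theorem 4.4] cannot be proved as stated. We prove the following results instead. Throughout, the relaxation parameter $\epsilon>0$ is fixed and subproblems are solved exactly.

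- For penalty parameters $\sigma>\lambda\|f\|^2/(4\epsilon)$, the relaxed problem and the penalty problem have the same stationary points (Theorem 3.1). This contains [4, Theorem 3.7] and takes a few lines.
- For the unchanged method, every accumulation point satisfies the optimality condition in $u$ with one multiplier and the condition in $w$ with another (Theorem 4.2). The proof needs no Clarke calculus, no gradient consistency theorem and no solution formula for the subproblems.
- If the smoothing parameter is reduced only when the step is short and the two multipliers nearly agree, then every accumulation point of the whole sequence is stationary (Theorem 4.5). There is no restriction on the data or the parameters. The curve selection lemma is the only nonelementary result used.
- Without such a change, there are denoising problems on which no accumulation point is stationary, for all small proximal and initial smoothing parameters (Theorem 5.1).

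Section 2 states the discrete problems, and section 3 compares their stationary points. Section 4 contains the convergence proofs. Section 5 gives the counterexample.

## 2. Discretization and relaxation.

Consider a periodic $n_1\times n_2$ grid with $n_1,n_2\ge2$ and $m=n_1n_2$ pixels. Let $D^{(1)},D^{(2)}$ be the horizontal and vertical forward difference matrices with unit mesh size. For $u\in\mathbb R^m$, let $D_iu=((D^{(1)}u)_i,(D^{(2)}u)_i)$. For a field $w=(w_1,\dots,w_m)\in(\mathbb R^2)^m$ with component vectors $w^{(1)},w^{(2)}\in\mathbb R^m$, let $\operatorname{div}w=D^{(1)}w^{(1)}+D^{(2)}w^{(2)}$. In [4], our $w_i$, $(\operatorname{div}w)_i$ and $f$ are written $Q_i^T\mathbf w$, $\mathbf d_i^T\mathbf w$ and $\mathbf u_0$.

Fix $\epsilon>0$ and write

$$\|z\|_\epsilon=\sqrt{\|z\|^2+\epsilon^2}\quad(z\in\mathbb R^2),\qquad |y|_u^2=\sum_{i=1}^m\|D_iu\|_\epsilon\,y_i^2\quad(y\in\mathbb R^m).$$

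Given $K\in\mathbb R^{n\times m}$ and $f\in\mathbb R^n$, define for $x=(u,w)$

$$\Phi(x)=a\sum_{i=1}^m\|D_iu\|_\epsilon+b\,|\operatorname{div}w|_u^2+\frac\lambda2\|Ku-f\|^2,\qquad \varphi_i(x)=\|D_iu\|_\epsilon-\langle w_i,D_iu\rangle-2\epsilon .$$

Let $B$ be the closed unit disc and $\mathcal A=\mathbb R^m\times B^m$. The relaxed problem [4, (2.4)] is

$$\min_{x\in\mathcal A}\ \Phi(x)\quad\text{s.t.}\quad\varphi_i(x)\le0,\quad i=1,\dots,m, \tag{2.1}$$

and the penalty problem [4, (2.5)], with $\sigma>0$, is

$$\min_{x\in\mathcal A}\ \Psi(x),\quad\text{where }\Psi(x)=\Phi(x)+\sigma\sum_{i=1}^m(\varphi_i(x))_+ . \tag{2.2}$$

The functions $\Phi$ and $\varphi_i$ are smooth, and convex in $u$ and in $w$ separately. Moreover, $\varphi_i$ depends on $w$ only through $w_i$, and does so affinely.

If a field $h$ is supported on one pixel, its two components appear as the entries of $\operatorname{div}h$ at the horizontal and vertical predecessors of that pixel. Hence

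$$|\operatorname{div}h|_u^2\ge\epsilon\|h\|^2\quad\text{whenever $h$ is supported on one pixel.} \tag{2.3}$$

## 3. Relationships between problems (2.1) and (2.2).

### 3.1. Optimality conditions.

Set

$$L(x,\kappa)=\Phi(x)+\sigma\sum_{i=1}^m\kappa_i\varphi_i(x),$$

$$R(x)=\{\kappa\in[0,1]^m:\ \kappa_i=1\text{ if }\varphi_i(x)>0,\ \ \kappa_i=0\text{ if }\varphi_i(x)<0\}.$$

We write $N_B$ and $N_{\mathcal A}$ for normal cones. Thus $N_B(z)$ is $\{0\}$ if $\|z\|<1$ and $\mathbb R_+z$ if $\|z\|=1$. Consider the conditions

$$\nabla_uL(x,\kappa)=0, \tag{3.1}$$

$$-\nabla_{w_i}L(x,\kappa)\in N_B(w_i),\quad i=1,\dots,m. \tag{3.2}$$

A point $x\in\mathcal A$ is *stationary for* (2.2) if (3.1) and (3.2) hold with one and the same $\kappa\in R(x)$. These are conditions (3.13)–(3.15) of [4]. The stationary points form a closed set, because $R$ and $N_B$ have closed graphs and $[0,1]^m$ is compact.

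A feasible point of (2.1) is *stationary for* (2.1) if (3.1) and (3.2) hold with some $\kappa\ge0$ such that $\kappa_i\varphi_i(x)=0$ for all $i$. These are the KKT conditions (3.6)–(3.9) of [4], with multipliers $\sigma\kappa_i$.

### 3.2. Exactness of the penalty.

The point $u=0$ satisfies all constraints $\varphi_i\le0$ strictly, whatever $w$ is. We can therefore use the classical bound on multipliers given by a Slater point. A scaling direction in $u$ also appears in [4, Lemma 3.2], where it verifies a constraint qualification.

**Theorem 3.1.** *If $\sigma>\lambda\|f\|^2/(4\epsilon)$, then (2.1) and (2.2) have the same stationary points.*

*Proof.* Let $x$ be stationary for either problem, with multiplier $\kappa$. In both cases $\kappa_i\ge0$ and $\kappa_i\varphi_i(x)\ge0$. By convexity,

$$\langle\nabla_u\varphi_i(x),u\rangle\ge\varphi_i(u,w)-\varphi_i(0,w)=\varphi_i(x)+\epsilon .$$

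Also $\langle\nabla_u\|D_iu\|_\epsilon,u\rangle\ge0$. The inner product of (3.1) with $u$ thus gives

$$\sigma\epsilon\sum_{i=1}^m\kappa_i\le\lambda\langle f-Ku,Ku\rangle\le\frac\lambda4\|f\|^2<\sigma\epsilon .$$

So $0\le\kappa_i<1$ for all $i$. For such a vector, $\kappa\in R(x)$ says exactly that $\varphi_i(x)\le0$ and $\kappa_i\varphi_i(x)=0$ for all $i$. ∎

In particular, a point that is stationary for (2.2) for all large $\sigma$ is stationary for (2.1). This is [4, Theorem 3.7].

## 4. Smoothing BCD method and convergence analysis.

We write the smoothing function of [4, (4.1)] as a maximum, in the manner of Nesterov [7]:

$$p(z,\mu)=\max_{0\le\tau\le1}\Big\{\tau z+\frac\mu2\,\tau(1-\tau)\Big\},\qquad\mu>0 .$$

It equals $z_+$ for $|z|\ge\mu/2$ and $(z+\mu/2)^2/(2\mu)$ otherwise. It is $C^1$, and it is convex and nondecreasing in $z$. The maximizer is the derivative $p_z$, and

$$p_z=\min\Big\{1,\Big(\frac z\mu+\frac12\Big)_+\Big\},\qquad p_\mu=\frac{p_z(1-p_z)}2\in\Big[0,\frac18\Big],\qquad 0\le p-z_+\le\frac\mu8 . \tag{4.1}$$

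The maximand is $\mu$-strongly concave in $\tau$. Comparing its values at $p_z(z,\mu)$ and $p_z(z',\mu)$ gives

$$p(z,\mu)\ge p(z',\mu)+p_z(z',\mu)(z-z')+\frac\mu2\big(p_z(z,\mu)-p_z(z',\mu)\big)^2. \tag{4.2}$$

The smoothed objective is $\tilde\Psi(x,\mu)=\Phi(x)+\sigma\sum_ip(\varphi_i(x),\mu)$, which is nonnegative.

### 4.1. Algorithms.

**Algorithm 1.** Take $c>0$, $\mu_0>0$ and $x^0\in\mathcal A$. For $k=0,1,\dots$:

- **STEP 1.** Let $u^{k+1}$ minimize $\tilde\Psi(u,w^k,\mu_k)+\frac c2\|u-u^k\|^2$.
- **STEP 2.** Put $w^{k,0}=w^k$. For $i=1,\dots,m$, obtain $w^{k,i}$ from $w^{k,i-1}$ by minimizing $\tilde\Psi(u^{k+1},\cdot,\mu_k)$ over the block $w_i\in B$. Put $w^{k+1}=w^{k,m}$.
- **STEP 3.** Choose $\mu_{k+1}\in(0,\mu_k]$.

All subproblems are strongly convex, by the proximal term and (2.3), so the iterates are well defined. As in [4, Theorem 4.4], we study the infinite sequence, without a stopping rule. The method of [4] starts at $x^0=(f,0)$ and uses

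$$\mu_{k+1}=\theta\mu_k,\qquad\theta\in(0,1). \tag{G}$$

Steps 1 and 2 each produce a multiplier in $[0,1]^m$, namely

$$\alpha_i^k=p_z\big(\varphi_i(u^{k+1},w^k),\mu_k\big),\qquad\beta_i^k=p_z\big(\varphi_i(u^{k+1},w^{k+1}),\mu_k\big).$$

Since $\varphi_i$ involves only the block $w_i$ of $w$, the optimality conditions of the subproblems are

$$\nabla_uL(u^{k+1},w^k,\alpha^k)=c(u^k-u^{k+1}),\qquad-\nabla_{w_i}L(u^{k+1},w^{k,i},\beta^k)\in N_B(w_i^{k+1}). \tag{4.3}$$

Let

$$\delta_k=\big(\|x^{k+1}-x^k\|^2+\|\alpha^k-\beta^k\|^2\big)^{1/2}.$$

Our replacement for (G) adapts the idea of [2, 10] of testing before reducing:

$$\mu_{k+1}=\theta\mu_k\ \text{ if }\delta_k\le\mu_k,\qquad\mu_{k+1}=\mu_k\ \text{ otherwise.} \tag{A}$$

Under (A), we call $k$ *successful* if $\delta_k\le\mu_k$.

### 4.2. Convergence analysis.

Put $V_k=\tilde\Psi(x^k,\mu_k)$. The next lemma is the usual sufficient decrease argument, also used in [4, Lemma 4.3], with an extra term that compares the two multipliers.

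**Lemma 4.1.** *For any choice in Step 3,*

$$V_k-V_{k+1}\ge\frac c2\|u^{k+1}-u^k\|^2+b\epsilon\|w^{k+1}-w^k\|^2+\frac{\sigma\mu_k}2\|\alpha^k-\beta^k\|^2\ge\gamma\mu_k\delta_k^2, \tag{4.4}$$

*where $\gamma=\min\{c/(2\mu_0),\,b\epsilon/\mu_0,\,\sigma/2\}$. Moreover, $x^{k+1}-x^k\to0$, $\sum_k\mu_k\delta_k^2<\infty$, and $\{x^k\}$ is bounded.*

*Proof.* Step 1 lowers $\tilde\Psi$ by at least $\frac c2\|u^{k+1}-u^k\|^2$. In the block $w_i$, the function $\Phi$ is quadratic and $\varphi_i$ is affine. By (2.3) and (4.2), the $i$th update of Step 2 therefore lowers $\tilde\Psi$ by at least

$$\langle\nabla_{w_i}L(u^{k+1},w^{k,i},\beta^k),\,w_i^k-w_i^{k+1}\rangle+b\epsilon\|w_i^k-w_i^{k+1}\|^2+\frac{\sigma\mu_k}2(\alpha_i^k-\beta_i^k)^2 .$$

The inner product is nonnegative by (4.3). Step 3 does not raise $\tilde\Psi$, since $p_\mu\ge0$. This proves (4.4), and summing over $k$ gives the next two assertions.

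Finally, $V_k\le V_0$ bounds $Ku^k$ and all $D_iu^k$, so only the mean of $u^k$ could be unbounded. If $K\mathbf 1\ne0$, the bound on $Ku^k$ controls the mean. If $K\mathbf 1=0$, adding a constant to $u$ leaves $\tilde\Psi$ unchanged, so Step 1 preserves the mean. ∎

The following theorem applies in particular to the unchanged method of [4].

**Theorem 4.2.** *Suppose that $\mu_k\to0$, and let $x^*$ be an accumulation point of $\{x^k\}$. Then (3.1) holds at $x^*$ with some $\alpha\in R(x^*)$, and (3.2) holds at $x^*$ with some $\beta\in R(x^*)$. The point $x^*$ is stationary for (2.2) if no $\varphi_i(x^*)$ vanishes, or if $\delta_k\to0$ along a subsequence on which $x^k\to x^*$.*

*Proof.* Refine a subsequence on which $x^k\to x^*$ so that $\alpha^k\to\alpha$ and $\beta^k\to\beta$. By Lemma 4.1, the points $(u^{k+1},w^{k,i})$, $0\le i\le m$, also tend to $x^*$. If $\varphi_i(x^*)>0$, then eventually $\alpha_i^k=\beta_i^k=1$ by (4.1). If $\varphi_i(x^*)<0$, then eventually both vanish. So $\alpha,\beta\in R(x^*)$, and passing to the limit in (4.3) gives (3.1) with $\alpha$ and (3.2) with $\beta$. Either additional hypothesis forces $\alpha=\beta$. ∎

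The last step of the proof of [4, Theorem 4.4] treats the limits (4.22) and (4.24) of that paper as the two parts of one subgradient. This amounts to assuming $\alpha=\beta$. However, the two partial gradients are evaluated at different points, and $p_z(\cdot,\mu_k)$ has Lipschitz constant $1/\mu_k$. The fact that $w^{k+1}-w^k\to0$ is therefore not enough. Inequality (4.4) shows what is enough.

**Corollary 4.3.**

(i) *If $\mu_k\to0$ and $\sum_k\mu_k=\infty$, then at least one accumulation point of $\{x^k\}$ is stationary for (2.2).*

(ii) *Under (A), infinitely many indices are successful, $\mu_k\to0$, and every accumulation point of the subsequence with successful indices is stationary for (2.2).*

*Proof.* Recall that $\sum_k\mu_k\delta_k^2<\infty$. In (i) this gives $\liminf\delta_k=0$. In (ii), suppose only finitely many indices were successful. Then $\mu_k$ would eventually be a positive constant with $\delta_k>\mu_k$, and the series would diverge. Hence $\mu_k\to0$, and $\delta_k\to0$ along the successful indices. In both cases, boundedness and Theorem 4.2 complete the proof. ∎

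So far everything is elementary. To pass from the successful indices to the whole sequence, we use the following result.

**Curve selection lemma** [1, Proposition 8.1.13]. *If $\mathcal S\subset\mathbb R^d$ is semialgebraic and $\bar z$ lies in its closure, there is a real analytic curve $z:(-1,1)\to\mathbb R^d$ with $z(0)=\bar z$ and $z(s)\in\mathcal S$ for $0<s<1$.*

We differentiate along such a curve, as in the standard proofs of Łojasiewicz-type inequalities.

**Lemma 4.4.** *Under (A), let $V_\infty=\lim V_k$. There is a constant $C$ such that $V_k-V_\infty\le C\mu_k$ for all $k$.*

*Proof.* Let $\Delta_k=\tilde\Psi(x^{k+1},\mu_k)-V_\infty$, so that $V_{k+1}-V_\infty\le\Delta_k\le V_k-V_\infty$. The ratio $(V_k-V_\infty)/\mu_k$ does not increase at an unsuccessful step. After a successful step $k$, it is at most $\Delta_k/(\theta\mu_k)$. It is thus enough to bound $\Delta_k/\mu_k$ over the successful $k$.

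We have $\nabla_x\tilde\Psi(x^{k+1},\mu_k)=\nabla_xL(x^{k+1},\beta^k)$, and $\nabla_xL$ is Lipschitz in $(x,\kappa)$ on bounded sets. By (4.3) and $\delta_k\le\mu_k$, there is an $M$ such that, for every successful $k$, the pair $(x,\mu)=(x^{k+1},\mu_k)$ satisfies

$$\operatorname{dist}\big(-\nabla_x\tilde\Psi(x,\mu),\,N_{\mathcal A}(x)\big)\le M\mu. \tag{4.5}$$

Consider the set

$$\mathcal S=\big\{(x,\mu,t)\in\mathcal A\times(0,\infty)^2:\ \text{(4.5) holds and }\mu=t\,(\tilde\Psi(x,\mu)-V_\infty)\big\}.$$

It is semialgebraic, since it is described piecewise by rational operations and square roots.

Suppose that $\Delta_k/\mu_k$ is unbounded over the successful $k$. Then a subsequence of the points $(x^{k+1},\mu_k,\mu_k/\Delta_k)$ lies in $\mathcal S$ and tends to some $(\hat x,0,0)$. By (4.1), $\Psi(\hat x)=V_\infty$. Select an analytic curve $(x(s),\mu(s),t(s))$ that starts at this point and lies in $\mathcal S$ for $0<s<1$.

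By analyticity, $\mu'(s)>0$ for small $s>0$. Also, $x'(s)$ is orthogonal to each $\nu\in N_{\mathcal A}(x(s))$, because $\langle\nu,x(\cdot)\rangle$ attains its maximum over $(0,1)$ at $s$. So (4.5) and (4.1) give, for small $s>0$,

$$\frac d{ds}\tilde\Psi(x(s),\mu(s))\le M\mu(s)\|x'(s)\|+\frac{\sigma m}8\mu'(s).$$

Now $\tilde\Psi(x(s),\mu(s))\to V_\infty$ as $s\downarrow0$, and $\mu$ is increasing near $0$. Integrating from $0$ to $s$ and dividing by $\mu(s)$ yields

$$\frac1{t(s)}\le M\int_0^s\|x'\|+\frac{\sigma m}8 .$$

This contradicts $t(s)\to0$. ∎

**Theorem 4.5.** *Let $\{x^k\}$ be generated by Algorithm 1 with rule (A), for any $c,\mu_0>0$, $\theta\in(0,1)$ and $x^0\in\mathcal A$. Then $\{x^k\}$ is bounded, and every accumulation point is stationary for (2.2). If $\sigma>\lambda\|f\|^2/(4\epsilon)$, every accumulation point is also stationary for (2.1).*

*Proof.* For all $k\ge0$ and $\ell\ge1$ we claim that

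$$\min_{k\le j<k+\ell}\delta_j\le\max\Big\{\mu_k,\sqrt{C/(\gamma\ell)}\Big\}. \tag{4.6}$$

This is clear if one of these $j$ is successful. Otherwise $\mu_j=\mu_k$ for all of them, and Lemmas 4.1 and 4.4 give $\gamma\mu_k\sum_j\delta_j^2\le V_k-V_\infty\le C\mu_k$. The claim follows.

Let $x^*$ be an accumulation point. We know that $x^{k+1}-x^k\to0$ and $\mu_k\to0$. So for each $\ell$ there is a $k\ge\ell$ such that $\mu_k\le1/\ell$ and $\|x^j-x^*\|\le1/\ell$ for $k\le j<k+\ell$. By (4.6), we can pick indices $j_\ell\to\infty$ with $x^{j_\ell}\to x^*$ and $\delta_{j_\ell}\to0$. Theorem 4.2 shows that $x^*$ is stationary for (2.2). The other assertions follow from Lemma 4.1 and Theorem 3.1. ∎

## 5. A counterexample for the geometric rule.

**Theorem 5.1.** *Let $K=I$, and fix $n_1,n_2\ge2$ and $a,b,\lambda,\epsilon,\sigma_0>0$. There is an image $f$ such that, for each $\sigma>\sigma_0$, the following holds for some $\eta>0$. If Algorithm 1 starts at $(f,0)$ with $c\le\eta$ and $\sum_k\mu_k\le\eta$, then the iterates are bounded and none of their accumulation points is stationary for (2.2).*

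Rule (G) meets the condition on $\{\mu_k\}$ for any $\theta\in(0,1)$ and $\mu_0\le(1-\theta)\eta$. Thus the theorem refutes [4, Theorem 4.4], and a large penalty parameter does not rescue it.

The idea is to trap the iterates near a nonstationary kink of $\Psi$. There, the total distance traveled by $w$ is at most a constant times $\sum_k\mu_k$.

### 5.1. Choice of data.

Let $e_1\in\mathbb R^m$ be the first coordinate vector, $\bar u=\sqrt{3/2}\,\epsilon\,e_1$ and $\bar x=(\bar u,0)$. Then $\|D_1\bar u\|^2=3\epsilon^2$, while $\|D_i\bar u\|^2\le\frac32\epsilon^2$ for $i\ge2$. Hence

$$\varphi_1(\bar x)=0,\qquad\varphi_i(\bar x)<0\ \ (i\ge2),\qquad g:=\nabla_u\varphi_1(\bar x)=\frac{D_1^TD_1\bar u}{2\epsilon}\ne0 .$$

Define

$$f=\bar u+\frac1\lambda\Big(a\sum_{i=1}^m\frac{D_i^TD_i\bar u}{\|D_i\bar u\|_\epsilon}+\sigma_0\,g\Big),$$

so that $\nabla_u\Phi(\bar x)=-\sigma_0g$. We have $R(\bar x)=\{\tau e_1:0\le\tau\le1\}$, and

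$$\nabla_uL(\bar x,\tau e_1)=(\sigma\tau-\sigma_0)g,\qquad\nabla_{w_1}L(\bar x,\tau e_1)=-\sigma\tau D_1\bar u. \tag{5.1}$$

Condition (3.1) requires $\tau=\sigma_0/\sigma$, whereas (3.2) requires $\tau=0$. So $\bar x$ is not stationary.

On the other hand, $\Psi\ge\Phi+\sigma_0\varphi_1$, with equality at $\bar x$. The right side is $\lambda$-strongly convex in $u$, and its $u$-gradient vanishes at $\bar x$. Therefore

$$\Psi(u,0)\ge\Psi(\bar u,0)+\frac\lambda2\|u-\bar u\|^2. \tag{5.2}$$

### 5.2. Choice of a neighborhood.

We use the finite-dimensional case of the classical argument for cyclic projections [3]. Let $H$ be the range of $\operatorname{div}$, and let $H_i$ be the image under $\operatorname{div}$ of the fields supported on pixel $i$. Subtracting a constant field can make $w_1$ zero without changing $\operatorname{div}w$. Hence $H=H_2+\dots+H_m$.

Minimizing $|\operatorname{div}w|_u$ over $w_i\in\mathbb R^2$ projects $\operatorname{div}w$ onto the orthogonal complement of $H_i$ in $(H,|\cdot|_u)$. Let $T_u:H\to H$ apply these projections for $i=2,\dots,m$ in turn. It depends continuously on $u$.

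If $|T_uy|_u=|y|_u$, then every one of the projections fixes $y$. In that case $y$ is orthogonal to $H_2+\dots+H_m=H$, so $y=0$. Thus the continuous function

$$(u,v)\mapsto\max_{0\ne y\in H}\frac{|T_uy|_v}{|y|_u}$$

is less than $1$ at $(\bar u,\bar u)$.

For $r>0$, put

$$U=\{u:\|u-\bar u\|\le r\},\qquad X=U\times\{w:\|w\|\le r\},\qquad|y|_*=\max_{v\in U}|y|_v .$$

By continuity, (5.1) and the closedness of the stationary set, we can fix $r\in(0,\frac12]$ and $\rho\in(0,1)$ such that:

(a) $X$ contains no stationary point of (2.2);

(b) on $X$ we have $\varphi_i\le-r$ for $i\ge2$, $\ \|D_1u\|\ge\epsilon$, and $\|\nabla_uL(x,e_1)\|\ge r$;

(c) $|T_uy|_*\le\rho|y|_u$ for all $u\in U$ and $y\in H$.

### 5.3. Proof of Theorem 5.1.

Since $X$ is compact, by (a) it suffices to show that $x^k\in X$ for all $k\ge1$.

**The $u$-subproblem.** We claim that there is an $s\in(0,r]$ with the following property. If

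$$u^k\in U\cup\{f\}\quad\text{and}\quad\max\{\|w^k\|,\mu_k,c\}\le s, \tag{5.3}$$

then

$$u^{k+1}\in U\quad\text{and}\quad\varphi_1(u^{k+1},w^k)<\mu_k/2. \tag{5.4}$$

Under (5.3), the objective of Step 1 differs from $\Psi(\cdot,0)$ by $O(s)$, uniformly on $U$. For small $s$, (5.2) then shows that it is larger everywhere on the boundary of $U$ than at $\bar u$. As it is convex, its minimizer $u^{k+1}$ lies in $U$.

By (b) and $\mu_k\le r$, we have $\alpha_i^k=0$ for $i\ge2$. If $\alpha_1^k=1$, then (b) and (4.3) would give

$$r\le c\|u^{k+1}-u^k\|\le s\operatorname{diam}(U\cup\{f\}),$$

which fails for small $s$. Hence $\alpha_1^k<1$, and (5.4) follows from (4.1).

**The $w_i$-subproblems.** Put

$$C_1=\frac1\epsilon\max_{\|h\|\le1}|\operatorname{div}h|_*,\qquad C_2=\frac{2m}{\sqrt\epsilon},\qquad z_k=|\operatorname{div}w^k|_*+C_1\mu_k .$$

Assume (5.3) and also

$$\mu_k\le\epsilon/2,\qquad\|w^k\|+C_2z_k\le s. \tag{5.5}$$

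Write $u=u^{k+1}$. We show by induction on $i$ that

$$|\operatorname{div}w^{k,i}|_u\le z_k,\qquad\|w^{k,i}-w^{k,i-1}\|\le2z_k/\sqrt\epsilon. \tag{5.6}$$

The first bound holds for $i=0$. By (2.3), the first bound at $i-1$ and $i$ implies the second at $i$.

For $i=1$, consider the trial value $w_1^k+\mu_kD_1u/\|D_1u\|^2$. The shift has length at most $\mu_k/\epsilon\le\frac12$, so the trial value lies in $B$. The shift lowers $\varphi_1$ by $\mu_k$, so the first penalty term vanishes there by (5.4). The trial field also has $|\operatorname{div}w|_u\le z_k$. Since $p\ge0$, the actual minimizer satisfies $|\operatorname{div}w^{k,1}|_u\le z_k$ as well.

For $i\ge2$, obtain $\hat w$ from $w^{k,i-1}$ by minimizing $|\operatorname{div}w|_u$ over $w_i\in\mathbb R^2$. Then $|\operatorname{div}\hat w|_u\le z_k$, so $\|\hat w-w^{k,i-1}\|\le2z_k/\sqrt\epsilon$ by (2.3). It follows that $\|\hat w\|\le\|w^k\|+C_2z_k\le r$. Thus $\hat w_i\in B$, and the $i$th penalty term vanishes at $\hat w$ by (b). Hence $\hat w$ solves the $i$th subproblem, that is, $w^{k,i}=\hat w$. This proves (5.6).

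The same argument shows that $\operatorname{div}w^{k+1}=T_u\operatorname{div}w^{k,1}$. From (5.6) and (c) we conclude that

$$\|w^{k+1}-w^k\|\le C_2z_k,\qquad z_{k+1}\le\rho z_k+C_1\mu_{k+1}. \tag{5.7}$$

**Induction on $k$.** Set

$$\eta=\min\Big\{s,\ \frac\epsilon2,\ \frac{(1-\rho)s}{C_1C_2}\Big\}.$$

Suppose that (5.3) and (5.5) hold at all indices below $k$, which is vacuous for $k=0$. Then $u^k\in U\cup\{f\}$. Since $w^0=0$ and $z_0=C_1\mu_0$, summing (5.7) gives

$$\|w^k\|+C_2z_k\le C_2\sum_{j=0}^kz_j\le\frac{C_1C_2}{1-\rho}\sum_{j=0}^k\mu_j\le s .$$

So (5.3) and (5.5) hold at $k$. They therefore hold at every index, and $x^k\in X$ for all $k\ge1$. ∎

## 6. Conclusion.

The convergence theorem of [4] fails because its two block updates can settle on different multipliers when the smoothing parameters are summable. For the original rule (G), Theorem 4.2 gives a short proof of the statement with two multipliers, and Theorem 5.1 shows that a common multiplier need not exist. With rule (A), Theorem 4.5 recovers the full conclusion while leaving both subproblems unchanged. Theorem 3.1 transfers it to the relaxed problem when $\sigma>\lambda\|f\|^2/(4\epsilon)$.

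The counterexample requires small $c$ and $\mu_0$, and it makes no claim about the particular experiments in [4]. We have not studied the limit $\epsilon\to0$ or the practical speed of rule (A).
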